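# A short proof that more data can hurt 2-means

Claude

*Autonomous unpublished manuscript*

**Abstract** Loog, Krijthe and Bicego showed that, for every sample size $N\ge 14$, there is a distribution on which one additional training point increases the expected risk of 2-means clustering. Their proof compares two binomial sums term by term and takes six lemmas. We give a short, self-contained proof of the same theorem, for the same sample sizes and in every dimension. We bound the expected risk at size $N$ from above using the expected number of outliers in the sample, and the expected risk at size $N+1$ from below using only the samples with at most one outlier. The same ideas show that $k$-means is not weakly monotonic for any $k\ge2$, which the original work left open.

**Keywords** Learning curve · $k$-Means clustering · Monotonicity · Empirical risk minimization

## 1 Introduction

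$k$-Means is a standard clustering method and a basic example of empirical risk minimization. Its learning curve gives its expected test loss as a function of the training set size. Since the method is trained and tested with the same loss, one might expect this curve never to go up.

For several other empirical risk minimizers, Loog et al. (2019) showed that this expectation fails at arbitrarily large sample sizes. Loog et al. (2023) then took up clustering. They proved that the curve of 1-means never goes up, whereas that of 2-means can go up at any prescribed size $N\ge14$. The latter is their main theorem, and theirs is the only proof of it that we know.

### 1.1 Contributions and outline

Our main contribution is a simpler proof of that theorem. It uses one elementary geometric lemma, the variance of an average of random signs, and Bernoulli's inequality. As by-products, we settle two points raised by Loog et al. (2023): the case $k>2$, and their conjecture that the distribution need not be discrete.

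Section 2 fixes the definitions and explains what we owe to earlier work. Section 3 states the results. Section 4 contains the whole proof of the main theorem. Section 5 proves the by-products, and Sect. 6 concludes.

## 2 Preliminaries and additional related work

The definitions are those of Loog et al. (2023).

### 2.1 Empirical risk minimization and $k$-means

A hypothesis is a nonempty set $m\subset\mathbb R^d$ of at most $k$ points, called centers. Its loss at a point $x$ and its risk under a distribution $D$ are

$$\ell_{\rm WGS}(x,m):=\min_{c\in m}\|x-c\|^2,\qquad R_D(m):=\mathbb E_{x\sim D}\,\ell_{\rm WGS}(x,m).$$

**Definition 1** ($k$-means clustering) Given a sample $S$, the learner $A_k$ returns a hypothesis that minimizes the total loss on $S$ and has the fewest centers among all such minimizers.

Remaining ties may be broken by any measurable rule. If $S$ has at most $k$ distinct values, then $A_k(S)$ is the set of these values, since this is the smallest set with zero loss.

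### 2.2 Monotonicity

For given $k$ and $D$, put

$$E(n):=\mathbb E_{S\sim D^n}R_D(A_k(S)),\qquad \Delta_N^{N+1}:=E(N)-E(N+1).$$

By the *contribution* of an event $F$ to $E(n)$ we mean $\mathbb E[R_D(A_k(S))\mathbf 1_F]$.

**Definition 2** (monotonicity) $A_k$ is weakly $(\mathbb R^d,\ell_{\rm WGS},n)$-monotonic if $\Delta_N^{N+1}\ge0$ for all $N\ge n$ and all distributions on $\mathbb R^d$ for which this difference exists. It is globally $(\mathbb R^d,\ell_{\rm WGS})$-monotonic if this holds with $n=1$.

### 2.3 Rare points and earlier proofs

The use of a rare point to make a learning curve go up, with attention on the samples that contain it once, comes from Loog et al. (2019). Our counterexample consists of two equally likely points and a rare distant one. Up to an affine map, it belongs to the three-point family of Loog et al. (2023), with different parameter values. Our Eq. (2) corresponds to their Lemma 3, which they derive from binomial identities. What is new is the analysis, and we use none of their lemmas.

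That an outlier can capture a center is well known. Blanchard et al. (2025), for instance, trace the inconsistency of $k$-means under heavy tails to this effect. Lemma 1 below is a separation argument of a standard kind, for which we claim no novelty.

## 3 Main theoretical results

Throughout, the dimension $d\ge1$ is arbitrary. The first two theorems are due to Loog et al. (2023).

**Theorem 1** *$A_1$ is globally $(\mathbb R^d,\ell_{\rm WGS})$-monotonic.*

**Theorem 2** *Let $k=2$. For every integer $N\ge14$, there is a distribution on $\mathbb R^d$ with $\Delta_N^{N+1}<0$. Hence there is no $n$ for which $A_2$ is weakly $(\mathbb R^d,\ell_{\rm WGS},n)$-monotonic.*

Theorem 2 is the main theorem. The by-products are as follows.

**Theorem 3** *For every $k\ge2$ and all sufficiently large $N$, depending on $k$, there is a distribution on $k+1$ points of $\mathbb R^d$ with $\Delta_N^{N+1}<0$. Hence $A_k$ is not weakly monotonic.*

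**Corollary 1** *The distribution in Theorem 2 can be chosen to have a density.*

### 3.1 Proof of Theorem 1

We include the usual argument for completeness.

*Proof* If $D$ has infinite second moment, every risk is infinite and $\Delta_N^{N+1}$ does not exist. Otherwise, let $\sigma^2=\mathbb E\|x-\mathbb Ex\|^2$. The learner returns the sample average, which is independent of the test point. So $E(N)=\sigma^2+\sigma^2/N$, which is nonincreasing. □

## 4 Proof of Theorem 2

A single outlier in the sample captures one of the two centers, which leaves the two common points to share the other. A larger sample is more likely to contain an outlier. We show that this outweighs the benefits of the extra point by placing an explicit number between $E(N)$ and $E(N+1)$.

### 4.1 A three-point problem

Fix $N\ge14$ and identify $\mathbb R$ with a coordinate axis of $\mathbb R^d$.

**Definition 3** (three-point problem) Let $p=2^{4-N}$ and $q=1-p$. The distribution $D$ has mass $q/2$ at each of $-1$ and $1$, and mass $p$ at $N$. Sample points at $\pm1$ are called *inliers*, and those at $N$ *outliers*.

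We have

$$(N+2)^2p\le\tfrac14. \tag{1}$$

Indeed, equality holds for $N=14$, and increasing $N$ by one multiplies the left side by $\frac12\big(\frac{N+3}{N+2}\big)^2<1$.

Put $b:=R_D(\{-1,1\})=p(N-1)^2$, so that $b\le\frac14$. On a sample without outliers, $A_2$ returns a subset of $\{-1,1\}$. The risk is then at least $b$, and it equals $b$ unless the sample is *constant*, that is, unless all its points coincide.

### 4.2 One preparatory lemma

**Lemma 1** *Let a sample be split into $k$ nonempty groups, with points of different groups at distance at least $\delta>0$. Let $W$ be the sum of the squared distances from the points to their own group's average. If $W<\delta^2/2$, then $A_k$ returns the $k$ group averages.*

*Proof* The set of group averages has total loss at most $W$. Take any hypothesis with total loss at most $W$, and assign each point to a nearest center. Points $x,y$ of different groups cannot share a center $c$, because

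$$\|x-c\|^2+\|y-c\|^2\ge\tfrac12\|x-y\|^2>W.$$

There are $k$ groups and at most $k$ centers, so each group uses exactly one center. The average of a group is the unique point minimizing the sum of squared distances to its members. The total loss therefore exceeds $W$ unless every center is its group's average. □

Now take a sample of size $n\le N+1$ with $i$ outliers, where $1\le i\le n-1$, and let $\mu$ be the average of its inliers. The lemma applies to the inliers and the outliers with $\delta=N-1$, since

$$W=(n-i)(1-\mu^2)\le N<\tfrac12(N-1)^2 .$$

So $A_2$ returns $\{\mu,N\}$, whose risk is $\frac q2\big((1-\mu)^2+(1+\mu)^2\big)=q(1+\mu^2)$. Given $i$, the inliers are $n-i$ independent fair signs, so $\mu^2$ has expectation $1/(n-i)$. Thus

$$\mathbb E\big[R_D(A_2(S))\bigm| i\text{ outliers}\big]=q\Big(1+\frac1{n-i}\Big),\qquad 1\le i\le n-1. \tag{2}$$

### 4.3 Finalizing the proof

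*Proof of Theorem 2* We show that

$$E(N)\;<\;q^Nb+\big(N+\tfrac32\big)p\;\le\;E(N+1). \tag{3}$$

*Size $N+1$.* Keep only the samples with no outlier or exactly one. By Eq. (2), Bernoulli's inequality $q^{N+1}\ge1-(N+1)p$, and Eq. (1),

$$
\begin{aligned}
E(N+1)&\ge q^{N+1}b+(N+1)pq^N\cdot q\Big(1+\frac1N\Big)\\
&\ge \big(q^Nb-pb\big)+(N+2)p\big(1-(N+1)p\big)\\
&\ge q^Nb-\tfrac14p+(N+2)p-\tfrac14p .
\end{aligned}
$$

This is the right inequality in Eq. (3).

*Size $N$.* Every sample is of exactly one of the following three kinds.

(a) *Nonconstant samples without outliers.* These have risk $b$, so they contribute at most $q^Nb$.

(b) *Samples with $i$ outliers, where $1\le i\le N-1$.* For $n=N$, the quantity in Eq. (2) is at most $i\cdot\frac N{N-1}$. This is immediate for $i=1$, and for $i\ge2$ it holds because that quantity is at most $2$. The expected number of outliers is $Np$, so these samples contribute at most

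$$Np\cdot\frac N{N-1}=\Big(N+1+\frac1{N-1}\Big)p\le\big(N+1+\tfrac1{13}\big)p .$$

(c) *Constant samples.* Each atom $a$ has mass $D(a)\le\frac12$, and $\operatorname{Var}(x)\le\mathbb Ex^2\le1+pN^2\le\frac54$. So these samples contribute

$$\sum_aD(a)^N\,\mathbb E(x-a)^2\le2^{1-N}\sum_aD(a)\,\mathbb E(x-a)^2=2^{2-N}\operatorname{Var}(x)\le\tfrac5{16}p .$$

Since $\frac1{13}+\frac5{16}<\frac12$, adding (a), (b) and (c) gives the left inequality in Eq. (3).

Hence $\Delta_N^{N+1}<0$. As $N\ge14$ was arbitrary, $A_2$ is not weakly monotonic for any $n$. □

## 5 Proofs of Theorem 3 and Corollary 1

Both proofs use the fact that every center of $A_k(S)$ is an average of sample points. To see this, assign each point to a nearest center. An unused center could be dropped, and moving a center to the average of its points, if it were not already there, would lower the loss.

### 5.1 More than two centers

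We occupy the additional centers with $k-2$ distant points of substantial mass. We use Hoeffding's (1963) inequality: a binomial variable $j$ with $n$ trials satisfies $\Pr(|j-\mathbb Ej|\ge t)\le2e^{-2t^2/n}$ for $t>0$.

*Proof of Theorem 3* Fix $k$, let $N\to\infty$, and let $n\in\{N,N+1\}$. This time put $p=N^{-4}$, and again $q=1-p$ and $b=p(N-1)^2$. Give mass $p$ to the outlier location $N$. Give mass $q/k$ to each of $k$ *common* points, namely $-1$, $1$, and the $k-2$ *far* points $2N,3N,\dots,(k-1)N$.

Let $j$ count the sample points at $\pm1$, so that $\mathbb Ej=2N/k+O(1)$. The probability that some common point is absent from the sample is at most $k(1-q/k)^n$. By Hoeffding's inequality, the probability that $|j-2N/k|>N^{2/3}$ is $e^{-\Omega(N^{1/3})}$. All centers lie in $[-1,kN]$, so all risks are $O(N^2)$. These two events therefore have probability $o(p)$ and contribute $o(p)$ to $E(n)$.

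On a sample that contains all common points and no outlier, $A_k$ returns the common points, and the risk is $b$. Samples without outliers thus contribute $q^nb+o(p)$. This equals $b+o(p)$, since $(1-q^n)b\le np^2N^2=O(p/N)$.

Next, let $F$ be the event that the sample contains an outlier and all far points, and that $|j-2N/k|\le N^{2/3}$. Its probability is $1-q^n+o(p)=np+o(p)$. The samples with outliers that lie outside $F$ contribute $o(p)$.

On $F$, for large $N$, Lemma 1 applies to the $k$ groups located at $\{-1,1\}$, $\{N\}$, and the individual far points, with $\delta=N-1$ and $W\le N$. The risk is $\frac{2q}k(1+\mu^2)$, where $\mu$ is the average of the first group. Condition on the group of each sample point. This determines $j$ and whether $F$ occurs, and it leaves the $j$ signs independent and fair. Uniformly on $F$, the conditional expected risk is therefore

$$\frac{2q}k\Big(1+\frac1j\Big)=\frac2k+\frac1N+o\Big(\frac1N\Big).$$

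Multiplying by $\Pr(F)$ and adding the other contributions gives

$$E(n)=b+\Big(\frac{2n}k+1+o(1)\Big)p .$$

Hence $\Delta_N^{N+1}=-(2/k+o(1))p$, which is negative for large $N$. □

### 5.2 Distributions with a density

*Proof of Corollary 1* Take $D$ from Definition 3. Add to every training and test point independent noise, uniform on the ball of radius $\varepsilon$ in $\mathbb R^d$. The resulting distribution has a density. We compare each noisy sample of size $N$ or $N+1$ with its noiseless version.

If the noiseless sample is constant with value $a$, then every center returned on the noisy sample is within $\varepsilon$ of $a$, being an average of sample points.

Otherwise Lemma 1 applies to the noiseless sample. The groups are the inliers and the outliers or, if there are no outliers, the points at $-1$ and the points at $1$. The lemma's hypothesis is a strict inequality, and there are only finitely many noiseless samples. For small enough $\varepsilon$, the lemma therefore applies to all their noisy versions, with the same groups, and each center moves by at most $\varepsilon$.

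In both cases, the distance from the test point to its nearest center changes by at most $2\varepsilon$. These distances are bounded, so $E(N)$ and $E(N+1)$ converge to their noiseless values as $\varepsilon\to0$. The strict inequality $\Delta_N^{N+1}<0$ thus persists for small $\varepsilon$. □

## 6 Discussion and conclusion

The main saving over the proof of Loog et al. (2023) is that the two expected risks are never compared term by term. At size $N+1$, all samples with two or more outliers are discarded. At size $N$, a bound linear in the number of outliers handles all mixed samples at once. This removes the analysis of ratios of binomial terms in their Lemma 4.

The other steps shorten as well. The variance of an average replaces the binomial identities in their Lemma 3. One variance bound covers all three constant samples, in place of the boundary computations in their Lemmas 2 and 5. Finally, choosing $p$ proportional to $2^{-N}$ bounds every error term by a constant multiple of $p$. The concluding inequality, which takes a log-concavity argument in their Lemma 6, thereby becomes $\frac1{13}+\frac5{16}<\frac12$.

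Theorems 1 and 3 together show that $k$-means is weakly monotonic exactly when $k=1$. As in the original theorem, our distributions depend on $N$, and we do not claim that the threshold $14$ is the smallest possible.

## References

Blanchard, M., Jaffe, A. Q., & Zhivotovskiy, N. (2025). Consistency and inconsistency in $k$-means clustering. arXiv:2507.06226.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*(301), 13–30.

Loog, M., Krijthe, J. H., & Bicego, M. (2023). Also for $k$-means: more data does not imply better performance. *Machine Learning, 112*(8), 3033–3050.

Loog, M., Viering, T., & Mey, A. (2019). Minimizers of the empirical risk and risk monotonicity. *Advances in Neural Information Processing Systems, 32*. arXiv:1907.05476.
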